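# Sharp Entropy Conditions for the Donsker Property of the Metric Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical metric distribution function has the Donsker property when the distances from an observation to the points of the space have uniformly bounded densities and the covering numbers satisfy $\int_0^1\{\log N(t)/t\}^{1/2}dt<\infty$. We keep the density assumption and determine how far the entropy assumption can be relaxed on compact spaces. In general it cannot be relaxed: every monotone entropy bound with a divergent integral admits a counterexample, up to an additive logarithmic term. In particular, $t\log N(t)\to0$ is not sufficient. For subsets of a Hilbert space we find the exact condition, and the critical entropy exponent rises from 1 to 2. For bounded sets of $\alpha$-smooth functions on $[0,1]^q$ in the $L_r$ norm, the Donsker property is guaranteed only if $\alpha/q>\max(1/2,1-2/r)$. This inequality is also sufficient when $q=1$, and in every dimension when $r\le2$, $r$ is even, or $r=\infty$.

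## 1. Introduction

Inference for curves, distributions and other random objects often uses only the distances between them. Wang et al. (2024) base such inference on the metric distribution function (MDF), which records the probabilities of closed balls. Dubey et al. (2024) study the same probabilities under the name of distance profiles. Uniform root-$n$ inference with these functions rests on a Donsker theorem.

One route to such a theorem is a bound on the VC dimension of the balls; see Bhusal et al. (2026) for recent work. For infinite-dimensional spaces, Wang et al. (2024, Corollary 4) instead assume bounded densities for the distances and a finite entropy integral. Their condition allows $\log N(t)\asymp t^{-c}$ for $c<1$. For $\alpha$-smooth functions of $q$ variables it requires $\alpha>q$ in every $L_r$ norm (their Remark 2). Chen and Dubey (2024, Theorem 3 and Proposition 4), adapting assumptions of Dubey et al. (2024), state a Donsker theorem under the density bound and $t\log N(t)\to0$. Neither entropy condition covers the full Wasserstein space over an interval, where $c=1$.

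We show that the integral condition is optimal among general metric spaces, so the two hypotheses just quoted from Chen and Dubey do not suffice. We then show that the limits are different in the spaces most used in applications.

| Space | Wang et al. (2024) | Sharp condition |
|---|---|---|
| General, $\log N(t)\lesssim t^{-c}\log^{-\beta}(1/t)$ | $c<1$, or $c=1$ and $\beta>2$ | the same |
| Subset of a Hilbert space, same bound | $c<1$, or $c=1$ and $\beta>2$ | $c<2$, or $c=2$ and $\beta>4$ |
| Bounded set of $\alpha$-smooth curves in $L_r[0,1]$ | $\alpha>1$ | $\alpha>\max(1/2,1-2/r)$ |

Our positive results replace nets of centers by randomized descriptions of them. This uses Gaussian perturbation, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002) and the dual Sudakov inequality (Ledoux and Talagrand, 1991), and Maurey's sampling method (Pisier, 1981). Audibert and Bousquet (2007) earlier combined PAC-Bayesian bounds with chaining. Two of our counterexamples use the obstruction of Durst and Dudley (1980): all unions of disjoint cells with probabilities $p_a$ form a Donsker class only if $\sum_a\sqrt{p_a}<\infty$. The task is to realize such unions as balls while controlling both the entropy and the densities.

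Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. MDF and EMDF

### 2.1 Notations

Throughout, $(\mathcal M,d)$ is a compact metric space and $\bar B(u,s)$ is the closed ball with center $u$ and radius $s$. The least number of closed balls of radius $t$ that cover $\mathcal M$ is $N(t)$. The letters $c,C$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

### 2.2 The metric distribution process

Let $X,X_1,X_2,\dots$ be i.i.d. with Borel law $\mu$ on $\mathcal M$, and let $\mu_n$ be the empirical measure. The MDF and the empirical MDF (EMDF) are
$$F^M_\mu(u,v)=\mu\{\bar B(u,d(u,v))\},\qquad F^M_{\mu,n}(u,v)=\mu_n\{\bar B(u,d(u,v))\}.$$
By compactness every closed ball has this form, so we index $\mathbb G_n=\sqrt n(\mu_n-\mu)$ by all closed balls. Write $\|\mathbb G_n\|$ for its supremum norm and $\mathbb G$ for the centered Gaussian process with the same covariance. The *Donsker property* means that $\mathbb G_n$ converges weakly, in the supremum norm, to a tight version of $\mathbb G$.

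The two assumptions of Wang et al. (2024, Corollary 4) are
$$\text{for some }L<\infty\text{ and every }u\in\mathcal M,\ d(u,X)\text{ has a density bounded by }L,\tag{D}$$
and, with $H=\log N$,
$$\int_0^1H(t)^{1/2}\,t^{-1/2}\,dt<\infty.\tag{1}$$

## 3. Theoretical analysis of the EMDF

### 3.1 General metric spaces

We first show that (1) cannot be weakened.

**Theorem 1 (Optimality of the entropy integral).** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing and violate (1). There are a compact metric space with $\log N(t)\le H(t)+\log(4/t)$ on $(0,1]$, and a fully supported $\mu$ satisfying (D), such that $\|\mathbb G_n\|\to\infty$ in probability.*

**Remark 1.** A logarithmic term is unavoidable, because (D) forces $N(t)\ge1/(Lt)$. The choice $H(t)=1/\{t\log^2(e^2/t)\}$ gives a space with $t\log N(t)\to0$ on which (D) holds and the Donsker property fails.

### 3.2 Subsets of a Hilbert space

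In a Hilbert space the square root of the entropy becomes a fourth root. The exact condition is
$$\lim_{R\downarrow0}\int_{e^{-1/R}}^{R}H(t)^{1/4}\,t^{-1/2}\,dt=0.\tag{2}$$
It holds in particular when $\int_0^1H(t)^{1/4}t^{-1/2}dt<\infty$.

**Theorem 2 (The entropy condition in Hilbert spaces).**

*(a) Let $\mathcal M$ be a compact subset of a Hilbert space such that $H=\log N$ satisfies (2). Then every $\mu$ satisfying (D) has the Donsker property.*

*(b) Let $H:(0,1]\to[0,\infty)$ be nonincreasing and violate (2). There are a compact $\mathcal M\subset\ell^2$ with $\log N(t)\le H(t)+C/t$ on $(0,1]$, and a $\mu$ satisfying (D), for which the Donsker property fails.*

The added term $C/t$ itself satisfies (2). For $H(t)=t^{-2}\log^{-\beta}(1/t)$ near zero, (2) holds exactly when $\beta>4$.

Quantile functions identify the 2-Wasserstein space over $[0,1]$ with a set of bounded monotone functions in $L_2$. Its entropy is $O(1/t)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5), which gives the following consequence.

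**Corollary 1.** *On every closed subset of the 2-Wasserstein space over $[0,1]$, (D) implies the Donsker property.*

### 3.3 Smooth functions

Let $C^\alpha$ be the space of functions on $[0,1]^q$ whose derivatives of order $k=\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-k$, with its usual norm. The $L_r$ norms refer to Lebesgue measure.

**Theorem 3 (The critical smoothness).** *Let $\alpha>0$, $q\ge1$, $1\le r\le\infty$, and put $\gamma_r=\max(1/2,1-2/r)$.*

*(a) Suppose $\alpha/q>\gamma_r$. Suppose also that $q=1$, or $r\le2$, or $r$ is an even integer, or $r=\infty$. Then (D) implies the Donsker property on every closed $\mathcal M\subset L_r$ that is bounded in $C^\alpha$.*

*(b) Suppose $\alpha/q\le\gamma_r$. There are a closed $\mathcal M\subset L_r$, bounded in $C^\alpha$, and a $\mu$ on $\mathcal M$ satisfying (D), for which the Donsker property fails. If $\alpha/q<\gamma_r$, then $\|\mathbb G_n\|\to\infty$ in probability in this example.*

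Thus $\alpha>q$ is sharp for the supremum norm. For curves it can be improved in every other $L_r$ norm, and the threshold stays at $1/2$ until $r=4$.

In the divergent examples, no other estimator restores the root-$n$ rate.

**Corollary 2.** *Let $\mu$ be as in Theorem 1, or as in Theorem 3(b) with $\alpha/q<\gamma_r$. Every probability measure $\nu\le2\mu$ satisfies (D) with constant $2L$. For all estimators $\hat F_n$ and all $a>0$,*
$$\sup_{\nu\le2\mu}P_\nu\Big(\sqrt n\,\sup_{u,v}|\hat F_n(u,v)-F^M_\nu(u,v)|>a\Big)\to1.$$

## 4. Conclusion and Discussion

Under (D), condition (1) is the limit of what covering numbers can guarantee in general, and (2) is the limit in Hilbert spaces. These are worst-case statements, so a particular space may violate them and still have the Donsker property. We have treated balls in a single space, and not the joint MDF of several objects.

Two questions remain for smooth functions. For $q\ge2$ and finite $r>2$ that is not an even integer, we prove only that $\alpha/q>\gamma_r$ is necessary. Also, the spaces in Theorem 3(b) are subsets of a Hölder ball. Imposing (D) at every center of the whole ball is a stronger assumption and might lower the threshold.

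## Supplementary Material: technical proofs

### S1. Two tests for failure

For a finite family $\mathcal C$ of balls, put $w(\mathcal C)=E\max_{B,B'\in\mathcal C}\{\mathbb G(B)-\mathbb G(B')\}$.

**Lemma 1.** *Let $\mathcal C_j$ be finite families of balls.*

*(i) If $w(\mathcal C_j)\to\infty$, then $\max_{\mathcal C_j}|\mathbb G|\to\infty$ and $\|\mathbb G_n\|\to\infty$ in probability.*

*(ii) If $w(\mathcal C_j)\ge c>0$ and $\max_{B,B'\in\mathcal C_j}\mu(B\triangle B')\to0$, then the Donsker property fails.*

*Proof.* By the Gaussian Poincaré inequality, the maximum defining $w$ has variance at most 1. Chebyshev's inequality and the multivariate central limit theorem give (i). A tight version of $\mathbb G$ has an integrable supremum and paths that are uniformly continuous for $\mu(B\triangle B')$. In (ii), dominated convergence would then give $w(\mathcal C_j)\to0$. ∎

Say that $\mathcal C$ *shatters* finitely many disjoint cells $C_a$ if, up to null sets, it consists of all unions of these cells, each joined to one fixed set disjoint from them. If every $\mu(C_a)\le1/2$, then
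$$w(\mathcal C)=\sum_aE|\mathbb G(C_a)|\ge\pi^{-1/2}\sum_a\mu(C_a)^{1/2}.\tag{3}$$

### S2. Proof of Theorem 1

Put $H_0=0$, $H_k=\lfloor H(4^{1-k})\rfloor$ and $h_k=H_k-H_{k-1}$ for $k\ge1$. The failure of (1) gives $\sum_k2^{-k}\sqrt{H_k}=\infty$. Since $\sqrt{H_k}\le\sum_{l\le k}\sqrt{h_l}$,
$$\sum_k2^{-k}\sqrt{h_k}=\infty.\tag{4}$$

*The space.* Take $h_k$ labels at level $k$. For a label $a$ at that level let $C_a=\{a\}\times[4^{-k}/2,4^{-k}]$. Let $D=\{o\}\cup\bigcup_aC_a$ carry the star metric: the distance from $(a,T)$ to $(a',T')$ is $|T-T'|$ if $a=a'$ and $T+T'$ otherwise, and its distance to $o$ is $T$.

For signs $\varepsilon=(\varepsilon_a)$ define $f_\varepsilon(a,T)=\varepsilon_aT$ and $f_\varepsilon(o)=0$. Let $U$ be the set of these 1-Lipschitz functions. On $\mathcal M=D\sqcup(U\times[0,1])$ put
$$d((f,s),(f',s'))=\|f-f'\|_\infty+|s-s'|,\qquad d((f,s),x)=2+s+f(x)\quad(x\in D).$$
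The cross distance is 1-Lipschitz in each argument and exceeds the diameters of both parts. Hence $d$ is a metric. Both parts are compact.

*Entropy.* Let $4^{-k}\le t\le4^{1-k}$. Fixing the signs up to level $k$ splits $U$ into $2^{H_k}$ sets of diameter at most $t/2$. The cells beyond level $k$ lie in $\bar B(o,t)$. Therefore
$$N(t)\le(2^{H_k}+H_k+1)\lceil1/t\rceil\le2^{H(t)}\cdot4/t.$$

*The measure.* With probability $1/2$, draw independent fair signs and an independent uniform $s\in[0,1]$. Otherwise draw $T$ uniformly from the union of the intervals $[4^{-k}/2,4^{-k}]$ with $h_k\ge1$, and then a uniform label at the corresponding level. This law has full support.

Fix any center. On $U\times[0,1]$, given the signs, the distance to that center is a constant plus $s$ or $|s-s'|$. On $D$ it equals one of at most three functions of the form $\text{constant}\pm T$. Thus (D) holds.

*Divergence.* The ball $\bar B((f_\varepsilon,0),2)$ consists of $U\times[0,1]$, the point $o$, and the cells with $\varepsilon_a=-1$. So balls shatter any finite set of cells. A cell at level $k$ has mass at least $c4^{-k}/h_k$. Now apply (3), (4) and Lemma 1(i). ∎

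### S3. A criterion for the Donsker property

Shrinking the metric preserves the hypotheses of Theorems 2(a) and 3(a). In S3–S5 we therefore assume $\operatorname{diam}\mathcal M\le1/32$. The letter $R$ ranges over $2^{-m}$, $m\ge2$. Fix $p\ge1$.

**Definition 1.** Let $z\in\mathcal M$ and $0<\delta\le R$. A *sketch* at $(z,R,\delta)$ consists of a probability space $(\Theta,\pi)$, a jointly measurable $g:\Theta\times\mathcal M\to\mathbb R$, and laws $\pi_u$ on $\Theta$ such that
$$\int|g(\theta,x)-d(u,x)^p|^2\,d\pi_u(\theta)\le\delta^2R^{2p-2}\qquad\text{for all }u,x\in\bar B(z,R).$$
Its *cost* is $\sup_u\mathrm{KL}(\pi_u\|\pi)$. Let $K(R,\delta)$ be one plus the supremum over $z$ of the infimal cost.

The function $K(R,\cdot)$ is nonincreasing. We shall describe sketches by listing the components of $\theta$. Their costs add by the chain rule, and a component with $N$ possible values costs at most $\log N$ under the uniform prior.

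**Proposition 1.** *Suppose (D) holds and that*
$$J(R)=\int_0^R\{K(R,\delta)/\delta\}^{1/2}d\delta$$
*is finite for every $R$ and tends to $0$ with $R$. Then the Donsker property holds.*

Taking $p=1$ and $\theta$ a nearest point in a $\delta$-net recovers the sufficiency of (1).

*Proof.* Constants depend only on $L$ and $p$. We have $2\{\delta K(R,\delta)\}^{1/2}\le\int_0^\delta\{K(R,t)/t\}^{1/2}dt\le J(R)$. Treating small $R$ and the finitely many other $R$ separately gives
$$\sup_{R\ge\delta}\delta K(R,\delta)\to0\qquad(\delta\to0).\tag{5}$$

Call $\{x:|d(u,x)-s|\le\delta\}$ a *$\delta$-annulus*, and put $\psi_{u,s}(x)=\min\{1,\delta^2/(d(u,x)-s)^2\}$. If a measure gives mass $O(\delta)$ to every $\delta$-annulus, then summing over annuli shows that it integrates $\psi_{u,s}$ to $O(\delta)$. We also use
$$|a^p-s^p|\ge s^{p-1}|a-s|\qquad(a\ge0,\ s>0).\tag{6}$$

*Step 1: empirical annuli.* Fix $\eta>0$ and put $\delta_n=\eta/\sqrt n$. We show that for large $n$, on an event $E_n$ with $P(E_n^c)=O(n^{-3/2})$,
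$$\mu_n(A)\le C_1\delta\quad\text{for every }\delta\ge\delta_n\text{ and every }\delta\text{-annulus }A.\tag{7}$$
Here $C_1$ does not depend on $\eta$. By covering, it suffices to treat $\delta=\delta_n$ and radii $s\in\delta\mathbb Z\cap[0,1/16]$. We may assume that $A$ contains some $X_i$.

If $s\le10\delta$, then $A\subset\bar B(X_i,22\delta)$. Condition on $X_i$ and apply (D) and Chernoff's bound. All $n$ of these balls have empirical mass $O(\delta)$, except with probability at most $ne^{-cn\delta}$.

If $s>10\delta$, choose $R$ with $4s\le R<8s$. Let $z$ be the first nearest point to $X_i$ in a fixed finite $R/8$-net. Then $\bar B(z,R)$ contains $A$ and its center $u$. Take a sketch at $(z,R,\delta)$ of cost at most $K(R,\delta)$, and set
$$S_\theta=\{x\in\bar B(z,R):|g(\theta,x)-s^p|\le(p+2)\delta R^{p-1}\}.$$
By Chebyshev's inequality, $\pi_u(x\in S_\theta)\ge3/4$ for $x\in A$. Together with (6), it also gives $\pi_u(x\in S_\theta)\le C\psi_{u,s}(x)$ for every $x$. Hence $\int\mu(S_\theta)\,d\pi_u\le C\delta$.

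The sets $S_\theta$ depend only on $X_i$ and $s$. Conditioning on $X_i$ shows that
$$V_{i,s}=\int\exp\{n\mu_n(S_\theta)-2n\mu(S_\theta)\}\,d\pi(\theta)$$
has mean at most $e$. There are $O(n^{3/2})$ pairs $(i,s)$, so all $V_{i,s}\le n^3$ except with probability $O(n^{-3/2})$. The inequality $\int f\,d\pi_u\le\mathrm{KL}(\pi_u\|\pi)+\log\int e^fd\pi$ then yields
$$\tfrac34\mu_n(A)\le C\delta+\{K(R,\delta)+3\log n\}/n.$$
The last term is $o(\delta_n)$ uniformly, by (5) and $n\delta_n^2=\eta^2$. This proves (7).

*Step 2: empirical packing.* Work on $E_n$. Let $\mathcal B_R$ be the balls with radius in $(R/8,R/4]$, and let $\delta_n\le\delta\le R$. We claim that, for a suitable $C_2\ge2$, any subfamily with pairwise distances $\mu_n(B\triangle B')>C_2\delta$ has log-cardinality at most
$$C\{K(R,\delta)+\log(1/\delta)\}.\tag{8}$$

At most one member has empirical mass at most $\delta$. Among the others choose a maximal disjoint collection, which has at most $1/\delta$ members. Each of these other balls meets a chosen ball, so its center is within $R/2$ of a chosen center $z$. Group the balls by $z$ and by the integer part of radius$/\delta$. There are at most $2/\delta^2$ groups.

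Let $B_1,\dots,B_N$ be one group, with centers $u_l$, and let $s$ be the radius of $B_1$. Using a sketch at $(z,R,\delta)$, put $A_\theta=\{x\in\bar B(z,R):g(\theta,x)\le s^p\}$. By (6), (7) and Chebyshev's inequality,
$$\int\mu_n(A_\theta\triangle B_l)\,d\pi_{u_l}\le C_1\delta+C\int\psi_{u_l,s}\,d\mu_n\le C_3\delta.$$
Take $C_2\ge4C_3$. The events $\Theta_l=\{\theta:\mu_n(A_\theta\triangle B_l)\le2C_3\delta\}$ are then disjoint, and $\pi_{u_l}(\Theta_l)\ge1/2$. One of them has $\pi(\Theta_l)\le1/N$. Data processing for relative entropy gives $K(R,\delta)\ge\frac12\log N-\log2$, which proves (8).

*Step 3: chaining.* Let $Y_n(B)=n^{-1/2}\sum_i\varepsilon_iI(X_i\in B)$ with independent fair signs, and condition on a sample in $E_n$. Put
$$\mathcal E(R,\tau)=\int_0^\tau\big[\{K(R,\delta)+\log(1/\delta)\}/\delta\big]^{1/2}d\delta.$$
Replacing a ball by one within $\mu_n$-distance $C_2\delta_n$ changes $Y_n$ by at most $C_2\eta$. At this cost we may pass to a maximal $C_2\delta_n$-separated subfamily. For that subfamily (8) also holds below $\delta_n$, by monotonicity. We can therefore apply Dudley's entropy inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8).

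Let $Z_R=\sup_{\mathcal B_R}|Y_n|$ for $R\ge\delta_n$. These balls have empirical mass at most $C_1R$. Dudley's inequality and the Efron–Stein inequality give, respectively,
$$E_\varepsilon Z_R\lesssim\eta+\mathcal E(R,R),\qquad\operatorname{Var}_\varepsilon Z_R\lesssim R.$$
Balls of radius at most $\delta_n$ have $|Y_n|\le C_1\eta$. Since $E\max_RZ_R\le\max_REZ_R+(\sum_R\operatorname{Var}Z_R)^{1/2}$,
$$E_\varepsilon\sup_{u,\ s\le R_0/4}|Y_n(\bar B(u,s))|\lesssim\eta+\sup_{R\le R_0}\mathcal E(R,R)+\sqrt{R_0}.\tag{9}$$

Now partition the pairs $(u,s)$ with $s\le1/32$. One cell consists of all pairs with $s\le R_0/4$. Split the rest into finitely many cells on which $d(u,u')+|s-s'|\le\tau$. Two balls in such a cell differ within a $\tau$-annulus. For small $\tau$ and large $n$, (7) and Dudley's inequality bound the expected largest oscillation of $Y_n$ on these cells by
$$C\eta+C\sum_{R>R_0}\mathcal E(R,C\tau).\tag{10}$$

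Choosing $\eta$, $R_0$ and then $\tau$ makes (9) and (10) arbitrarily small. The event $E_n^c$ contributes $O(\sqrt n\,P(E_n^c))\to0$ to the expectation. By symmetrization, the limit superior of the expected largest oscillation of $\mathbb G_n$ on the cells is also arbitrarily small. Asymptotic tightness and weak convergence follow (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). ∎

### S4. Proof of Theorem 2(a)

We may assume $\mathcal M\subset\ell^2$. Take $p=2$ and $R=2^{-m}$. Put $H_k=1+\log N(2^{-k})$ and $a_k=(4^{-k}H_k)^{1/4}$. By (2) and monotonicity,
$$\omega_m:=\sup_{l\ge m}\sum_{k=l}^{2^l}a_k\to0.$$
In particular $\log N(t)\lesssim t^{-2}$. So for some $C_0\ge1$, the numbers $\epsilon_k=C_0k^{-1/2}$ satisfy $N(\epsilon_k)\le2^{k/2}$.

*The sketch.* Fix $z$ and $k\ge m$. Let $u_0$ be a nearest point to $u$ in a minimal $2^{-k}$-net, and let $h=u-u_0$. Let $P$ be the orthogonal projection onto the span of the vectors $y-z$, where $y$ runs through a minimal $\epsilon_k$-net. For $x\in\bar B(z,R)$, the vector $x^\perp=(I-P)(x-z)$ has norm at most $\min(\epsilon_k,R)$, and
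$$\|x-u\|^2=\|x-u_0\|^2+\big(\|u-z\|^2-\|u_0-z\|^2\big)-2\langle Ph,x-z\rangle-2\langle h,x^\perp\rangle.$$
Let $\theta$ have four components:

- the point $u_0$;
- the bracketed number, rounded to accuracy $\delta R/3$;
- the vector $Ph$, rounded to accuracy $\delta/6$;
- the sequence $h+\sigma\Gamma$, where $\Gamma$ has i.i.d. standard normal coordinates and $\sigma=\delta R/\{6\min(\epsilon_k,R)\}$.

The prior for the last component is the law of $\sigma\Gamma$, so it costs $\|h\|^2/(2\sigma^2)$. Define $g$ by substituting these components in the identity. The last inner product is read as an almost surely convergent series, and as zero where the series diverges.

Each of the three errors has $L_2(\pi_u)$ norm at most $\delta R/3$. With $b_k=2^{-k}\min(1,\epsilon_k/R)$, we obtain
$$K(R,\delta)\lesssim H_k+b_k^2/\delta^2+2^{k/2}\log(1/\delta).\tag{11}$$
The choice $u_0=z$, $P=0$, $\sigma=\delta/6$ gives in addition
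$$K(R,\delta)\lesssim R^2/\delta^2+\log(1/\delta).\tag{12}$$

*The integral.* We have $b_m=R$ and $2\le b_k/b_{k+1}\le3$. The numbers $t_k=b_k/\sqrt{H_k}\le2^{-k}$ decrease to zero. Use (12) on $[t_m,R]$ and (11) on $[t_{k+1},t_k]$.

On these intervals the logarithmic terms are at most $\delta^{-1/2}\log(1/\delta)$, so they contribute $O(R^{1/5})$ to $J(R)$. The remaining terms contribute at most a constant times
$$Rt_m^{-1/2}+\sum_{k\ge m}\big\{(H_kt_k)^{1/2}+b_kt_{k+1}^{-1/2}\big\}\lesssim\sum_{k\ge m}(b_k^2H_k)^{1/4}\lesssim\sum_{k\ge m}a_k\min\{1,(4^m/k)^{1/4}\}.$$
Split the last sum at $m_0=m$ and $m_{i+1}=2^{m_i}$. On each piece the $a_k$ sum to at most $\omega_m$. Since $m_2\ge4^m$ and $m_{i+1}\ge2m_i$, the total is $O(\omega_m)$. Hence $J(R)\lesssim\omega_m+R^{1/5}$, and Proposition 1 applies. ∎

### S5. Proof of Theorem 3(a)

Write $\gamma=\alpha/q$. For $r=\infty$ we have $\log N(t)\lesssim t^{-1/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so (1) holds.

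Let $r<\infty$, $p=r$ and $\kappa=\min(1/2,2/r)$. The hypothesis says $\gamma+\kappa>1$. If $q=1$ we may assume $\alpha\le1$, because $\gamma_r<1$. By Proposition 1 it suffices to prove, uniformly in $R$,
$$K(R,\delta)\lesssim\delta^{-1/(\gamma+\kappa)}\log(1/\delta).\tag{13}$$

*Decomposition.* Divide $[0,1]^q$ into $m$ equal cubes and put $t=m^{-\gamma}$. Let $\Pi$ be the $L_2$ projection onto piecewise polynomials of degree at most $k=\lceil\alpha\rceil-1$. Let $\Pi'$ be the projection for degree $(r-1)k$ if $r$ is even, and let $\Pi'=\Pi$ otherwise. Both are bounded on $L_r$ and $L_\infty$ uniformly in $m$. Both approximate functions in $\mathcal M-\mathcal M$ uniformly to within $Ct$.

For $u,x\in\bar B(z,R)$ put
$$h=(u-z)-\Pi'(u-z),\qquad v=(x-z)-\Pi'(u-z),\qquad b=|v|+|\Pi v|+|h|.$$
Then $x-u=v-h$, and
$$\|h\|_\infty+\|v-\Pi v\|_\infty\lesssim t,\qquad\|b\|_r\lesssim R.$$

If $r\le2$, set $F=|v-h|^r-|v|^r$ and $\omega=1$. If $r>2$, set
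$$F=|v-h|^r-|v|^r+rh\,|\Pi v|^{r-2}\Pi v,\qquad\omega=\frac{1+h^2/R^2}{1+\|h\|_2^2/R^2}.$$
In the second case $r$ is even or $k=0$. So $|\Pi v|^{r-2}\Pi v$ lies in the range of $\Pi'$ and is orthogonal to $h$. In both cases, therefore, $d(u,x)^r=\int|v|^r+\int F$, and $\omega$ is a probability density that does not depend on $x$.

*The sketch.* Draw $\xi_1,\dots,\xi_m$ independently from $\omega$. Consider the unbiased estimate
$$\int|v|^r+\frac1m\sum_{l=1}^m\frac{F(\xi_l)}{\omega(\xi_l)}.\tag{14}$$
Under the uniform prior each $\xi_l$ costs at most $\log\|\omega\|_\infty\lesssim\log(1/\delta)$.

Given these points, (14) depends on $u$ through $O(m)$ bounded numbers. They are $h(\xi_l)$, $1/\omega(\xi_l)$, and the coefficients of $\Pi'(u-z)$ in a fixed basis rescaled to each cube. The dependence is uniformly Lipschitz in the maximum norm. Rounding these numbers to multiples of $c\delta^r$ changes (14) by at most $\delta R^{r-1}/2$. Let $\theta$ consist of the points and the rounded numbers. Its cost is $O(m\log(1/\delta))$.

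*The variance.* Let $V\le m^{-1}\int F^2/\omega$ be the variance of (14). If $r\le2$, then $|F|\lesssim tb^{r-1}$ and $2r-2\le r$. Hence $V\lesssim m^{-1}t^2R^{2r-2}$.

If $r>2$, Taylor's formula gives
$$|F|\lesssim|h|\,(|h|+|v-\Pi v|)\,b^{r-2}\lesssim|h|\min(t,b)\,b^{r-2}.$$
Also $h^2/\omega\lesssim R^2$, because $\|h\|_2\le\|h\|_r\lesssim R$. Thus
$$V\lesssim m^{-1}R^2\int\min(t,b)^2\,b^{2r-4}.$$
For $r\le4$ we have $2r-4\le r$, so again $V\lesssim m^{-1}t^2R^{2r-2}$.

For $r>4$ write $R=\rho^{\gamma+1/r}$. Taylor approximation on a cube of volume $\rho$, with the equivalence of norms on polynomials, gives $\|f\|_\infty\lesssim\rho^\gamma+\rho^{-1/r}\|f\|_r$ for $f\in\mathcal M-\mathcal M$. So $\|b\|_\infty\lesssim\rho^\gamma$. Using $\int b^{2r-4}\le\|b\|_\infty^{r-4}\|b\|_r^r$, we get
$$V/R^{2r-2}\lesssim m^{-1}\min(m^{-1},\rho)^{2\gamma}\rho^{4/r-1}\le m^{-2\gamma-4/r}.$$
The last step holds because $2\gamma>1$, so the maximum over $\rho$ occurs at $\rho=1/m$.

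In all cases $V\lesssim m^{-2(\gamma+\kappa)}R^{2r-2}$. Choosing $m$ of order $\delta^{-1/(\gamma+\kappa)}$, with a large enough constant, proves (13). ∎

### S6. Proof of Theorem 2(b)

Replace $H$ by $\min(H/2,t^{-2})$. This function still violates (2): if the truncation is active at arbitrarily small $t$, the integrals over the corresponding intervals $[t/2,t]$ are bounded below. It now suffices to achieve $\log N(t)\le2H(t)+C/t$.

*Levels.* Put $H_k=H(2^{-k})$ and $a_k=(4^{-k}H_k)^{1/4}$. The failure of (2) implies $H_k\to\infty$. It also gives successive disjoint blocks of integers $I_j=[m_j,2^{m_j+2}]$ with $\sum_{k\in I_j}a_k\ge c$. Choose them so that $H_{m_1}\ge1$ and $H_{m_{j+1}}\ge2H_{\max I_j}$.

Call $k\in I_j$ *active* if $k=m_j$ or $H_k\ge2H_{k-1}$. At the other levels of $I_j$ we have $a_k\le2^{-1/4}a_{k-1}$. Hence
$$\sum_{k\in I_j\text{ active}}a_k\ge c'>0.\tag{15}$$
Give each active level $h_k=\lfloor H_k\rfloor$ labels, and put $\delta_k=2^{-k}/(100\sqrt{h_k})$. From one active level to the next, $H_k$ at least doubles and $\delta_k$ at least halves. In particular there are at most $2H_k$ labels up to level $k$.

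*The space and the measure.* Take orthonormal vectors $e$ and $e_a$, one for each label, and put $\rho_j=2^{-m_j}$. For a label $a$ at level $k(a)\in I_j$ let
$$C_a=\{T(e+e_a):\rho_j+\delta_{k(a)}\le T\le\rho_j+2\delta_{k(a)}\}.$$
Let $U_j$ consist of the points $-\rho_je+\sum_au_ae_a$, where $a$ runs through the labels of block $j$ and $u_a=\pm10\delta_{k(a)}$. The sum $b_j^2=\sum_au_a^2\le\rho_j^2$ does not depend on the signs.

The set $\mathcal M=\{0\}\cup\bigcup_aC_a\cup\bigcup_jU_j$ is compact. Draw $T$ uniformly from the union of the intervals above, draw a uniform label $a$ at its level, and let $X=T(e+e_a)$.

*Entropy.* Let $2^{-k-1}<t\le2^{-k}$. Blocks with $2\rho_j\le t$ lie in $\bar B(0,t)$, and there are $O(\log(2/t))$ others. Each of these has at most $2\cdot4^{8/t}$ labels, since $H_l\le4^l$. Fixing the signs up to level $k$ splits $U_j$ into at most $2^{2H_k}$ sets of diameter less than $t$. Thus $\log N(t)\le2H(t)+C/t$.

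*Condition (D).* The variable $T$ has a bounded density, and $\|X\|=\sqrt2\,T$. From a center $T'(e+e_{a'})$, the distance is $\sqrt2|T-T'|$ or
$$\varphi(T)=(2T^2-2TT'+2T'^2)^{1/2}.$$
Every possible $T$ satisfies $T\ge T'/1.02$ or $T\le0.26\,T'$. On each of these two ranges, $\varphi'=(2T-T')/\varphi$ has constant sign and is bounded away from zero. So the densities for these centers are uniformly bounded.

Now let $u\in U_j$, and write $\rho=\rho_j$. Outside block $j$ the distance is
$$\chi(T)=\{(T+\rho)^2+T^2+b_j^2\}^{1/2},$$
whose derivative is bounded below by a positive constant. Inside block $j$, at level $k$, write $T=\rho+\tau$ with $\delta_k\le\tau\le2\delta_k$. Then
$$\|X-u\|^2-\chi(\rho)^2=6\rho\tau+2\tau^2-2(\rho+\tau)u_a.\tag{16}$$
The derivative of (16) in $\tau$ is at least $5\rho$, and $\|X-u\|\le3\rho$. So each level contributes a uniformly bounded density. The absolute value of (16) lies in $[7\rho\delta_k,33\rho\delta_k]$, so at most three levels contribute at any given distance. This proves (D).

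*Failure.* The sign of (16) is opposite to that of $u_a$. The ball $\bar B(u,\chi(\rho))$ therefore contains the cells of block $j$ with $u_a>0$ and misses the other cells of that block. It contains all cells of later blocks and misses all cells of earlier ones. So these balls shatter the cells of block $j$, whose total mass tends to zero. By (15), the sum over these cells satisfies
$$\sum_a\mu(C_a)^{1/2}\gtrsim\sum_{k\in I_j\text{ active}}(h_k\delta_k)^{1/2}\gtrsim c'.$$
Apply (3) and Lemma 1(ii). ∎

### S7. Proof of Theorem 3(b)

We first turn finite configurations into measures satisfying (D). Let $E$ be a normed space, $1\le p<\infty$ and $k=\lceil p\rceil$. Give $\mathbb R^k\times E$ the norm $(\|\xi\|_p^p+\|y\|^p)^{1/p}$.

**Lemma 2.** *There is $\lambda\in(0,1/4]$, depending only on $p$, with the following property. Let $0<R_{j+1}\le R_j/4$ and $Q_j=[R_j,2R_j]^k$. Let $F_j\subset E$ be finite sets of vectors of norm at most $\lambda R_j$, and let $\nu_j$ be laws on $F_j$. On*
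$$\mathcal M=\{0\}\cup\bigcup_j(Q_j\times F_j),$$
*the probability measure $\mu$ proportional to $\sum_jR_j\,\mathrm{Unif}(Q_j)\otimes\nu_j$ satisfies (D).*

*Proof.* Fix a center $z=(\xi',y')$ in block $i$, with $i=\infty$ and $R_\infty=0$ if $z=0$. Condition on $X=(\xi,y)$ lying in block $j$, and on $y$. Put $D=\|X-z\|$.

If $j=i$, then $\|\xi-\xi'\|_p^p$ has density $O(R_j^{-p})$ because $k\ge p$, and $D\lesssim R_j$. If $j\ne i$, then $|\xi_1-\xi_1'|\ge\max(R_i,R_j)/2\gtrsim D$. So $\partial D/\partial\xi_1$ has constant sign and is bounded away from zero. In either case $D$ has conditional density $O(1/R_j)$, and block $j$ contributes $O(1)$ to the density.

It remains to bound the number of blocks that contribute at a given distance. For $j<i$ we have $cR_j\le D\le CR_j$. For $j>i$, differentiating along the segment from $0$ to $\xi$ gives
$$\|z\|-\|z-(\xi,0)\|\ge c_0R_j,$$
with $c_0$ independent of $\lambda\le1/4$. Taking $\lambda\le c_0/2$ yields $c_0R_j/2\le\|z\|-D\le CR_j$. The $R_j$ decrease geometrically, so these ranges have bounded overlap. ∎

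For $u\in F_j$, let $B_u$ be the ball of radius $R_j$ about $((R_j,\dots,R_j),u)$. Its section at $y\in F_j$ occupies the fraction $c(1-\|u-y\|^p/R_j^p)^{k/p}$ of $Q_j$. Since $\|u-y\|\le R_j/2$, we obtain, for $Y\sim\nu_j$,
$$\mu(B_u\triangle B_{u'})\gtrsim R_j^{1-p}\,E\big|\,\|u-Y\|^p-\|u'-Y\|^p\big|.\tag{17}$$

*Embedding in $L_r$.* For $r<\infty$ take $p=r$. Identify $\mathbb R^k$ with the span of $k$ normalized smooth bumps with disjoint supports in one half of $[0,1]^q$. Let $E$ be the functions supported in the other half.

For $r=\infty$ take $p=k=1$. Identify $\mathbb R$ with the constants, and let $E$ be the continuous functions that are odd under $x_1\mapsto1-x_1$. Both identifications are isometric.

Put $\gamma=\alpha/q$. For large $m$ choose disjointly supported translates $\phi_1,\dots,\phi_m$ of a rescaled smooth bump, with height of order $m^{-\gamma}$ and support volume of order $1/m$, all in the second half of the cube. For $r=\infty$ subtract from each its mirror image. Then $\phi_i\in E$, and all combinations with coefficients in $[-1,1]$ are uniformly bounded in $C^\alpha$.

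By the Varshamov–Gilbert bound there are $e^{cm}$ sign vectors $\varepsilon\in\{\pm1\}^m$, any two of which differ in at least $m/8$ places. Let $I$ be uniform on $\{1,\dots,m\}$ and let $\sigma_i$ be independent fair signs. We use the following configurations.

| Range | $Y$ | $u_\varepsilon$ | Order of $\Vert Y\Vert$ | $\beta_m$ |
|---|---|---|---|---|
| $1\le r\le4$ | $\sum\sigma_i\phi_i$ | $\sum\varepsilon_i\phi_i$ | $m^{-\gamma}$ | $m^{-1/2}$ |
| $4<r<\infty$ | $\phi_I$ | $m^{-1/r}\sum\varepsilon_i\phi_i$ | $m^{-\gamma-1/r}$ | $m^{-1/r}$ |
| $r=\infty$ | $\phi_I$ | $\frac13\sum\varepsilon_i\phi_i$ | $m^{-\gamma}$ | $1$ |

In each row $\|Y\|$ is deterministic and $\|u_\varepsilon\|\le\|Y\|$. The ratio $\|u_\varepsilon-Y\|^p/\|Y\|^p$ equals, respectively,
$$2^{r-1}\Big(1-\frac1m\sum_i\varepsilon_i\sigma_i\Big),\qquad1-\frac1m+(1-\varepsilon_Im^{-1/r})^r,\qquad1-\frac{\varepsilon_I}3.$$
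For two of the chosen sign vectors, the mean absolute difference of these ratios is at least $c\beta_m$. In the first row this is Khintchine's inequality. In the other two it follows from $P(\varepsilon_I\ne\varepsilon_I')\ge1/8$.

*Conclusion.* Choose a rapidly increasing sequence $m_j$. For $m=m_j$ let $\nu_j$ be the law of $Y$, let $F_j$ consist of the values of $Y$ and the $u_\varepsilon$, and put $R_j=\|Y\|/\lambda$. Lemma 2 gives a compact $\mathcal M$, bounded in $C^\alpha$, and a measure satisfying (D).

Let $\mathcal C_j=\{B_{u_\varepsilon}\}$. These balls have mass at most $LR_j\to0$. By (17), their pairwise symmetric differences have mass at least
$$cR_j\beta_{m_j}\asymp m_j^{\gamma_r-\gamma-1}.$$
For large $j$ we have $\operatorname{Var}\{\mathbb G(B)-\mathbb G(B')\}\ge\mu(B\triangle B')/2$ on $\mathcal C_j$. Sudakov's minoration (Ledoux and Talagrand, 1991, Theorem 3.18) therefore gives
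$$w(\mathcal C_j)\gtrsim m_j^{(\gamma_r-\gamma)/2}.$$
Both assertions now follow from Lemma 1. ∎

### S8. Proof of Corollary 2

The density bound is immediate. Fix $\epsilon>0$. In both examples, Lemma 1(i) provides a finite family $\mathcal C$ with $P(\max_{\mathcal C}|\mathbb G|>a)\ge1-\epsilon$.

Consider the laws whose density with respect to $\mu$ is constant on each atom of the algebra generated by $\mathcal C$. Near $\mu$ they satisfy $\nu\le2\mu$ and form a regular multinomial model. In this model the efficient limit law for estimating $(\nu(B))_{B\in\mathcal C}$ at $\mu$ is that of $(\mathbb G(B))_{B\in\mathcal C}$.

Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) to the bowl-shaped loss $I(\|\cdot\|_\infty>a)$. The limit inferior of the supremum in the corollary is at least $1-\epsilon$, and $\epsilon$ is arbitrary. ∎
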